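# Causal Discovery among Latent Factors from Logarithmically Many Binary Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Gaussianity identifies the causal structure among latent factors when their measurements are continuous and linear. Questionnaires and examinations, however, record categories. We study the Linear Non-Gaussian Acyclic Model (LiNGAM) for a fixed number of latent factors, each measured by $p$ pure binary items with a known probit or logistic link. The assignment of items to factors is unknown. The item parameters and causal effects are unknown within a fixed compact range. The external influences may have any non-degenerate distributions, at most one of them Gaussian.

We prove that the responses determine the item parameters and causal effects up to an error $Ce^{-cp}$, with constants that depend on the latent model. Hence $O(\log(1/\beta))$ items per factor identify a graph whose effects have magnitude at least $\beta$. With $n$ respondents and $O(\log n)$ items, marginal maximum likelihood attains the rate $n^{-1/2}$ up to logarithms. A three-factor example shows that both logarithms are necessary in the worst case.

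## 1 Introduction

Many causal questions in psychology and education concern quantities such as anxiety or reading ability, which are seen only through the answers people give. One would like to recover the causal graph among these latent factors from the answers alone.

For continuous measurements there are two main lines of work. Covariance constraints locate the factors and give a Markov equivalence class [Silva et al., 2006]. Non-Gaussianity orients the remaining edges [Shimizu et al., 2009; Cai et al., 2019; Xie et al., 2020], and its reach in general linear models has now been characterized [Dai et al., 2026]. In the second line, Zeng et al. [2021] studied LiNGAM for latent factors (LiNA) and its multi-domain version. Their identification result uses two pure measurements per factor with Gaussian errors. Their consistency result treats estimated factor scores as the factors and lets the number of measurements tend to infinity.

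These arguments need the measurements to be linear in the factors, which fails for a yes/no or Likert item. Methods for categorical data use a Gaussian copula [Cui et al., 2018], a prespecified measurement structure [S. Zhang et al., 2026], discrete factors [W. Zhang et al., 2026], or a rank asymmetry between two variables [CALM, 2026]. We know of no result that says how many items LiNGAM needs.

The difficulty is that a finite test supplies finitely many probabilities, while the distributions of the external influences are infinite-dimensional. Indeed, no single test length works for all non-Gaussian models (Proposition 1). The theory of long tests gives identification in the limit [Douglas, 2001] or errors polynomial in $1/p$ [Chen et al., 2020]. Even for linear measurements, the usual guarantee for root-$n$ inference from factor scores asks for $p\gg\sqrt n$ [Bai and Ng, 2006].

We show that far shorter tests carry enough information. Our contributions, under the assumptions of Definition 1, are the following.

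- **Identification.** For every non-Gaussian structure model, a sufficiently long test determines the assignment of items to factors. It determines the item parameters and causal effects up to $Ce^{-cp}$, with Lipschitz stability in Hellinger distance. No moments, densities or faithfulness are assumed.
- **Estimation.** A global maximizer of the marginal likelihood attains the root-$n$ rate, up to logarithms, with $O(\log n)$ items per factor.
- **Sharpness.** For both links, there is a model in which an edge of size $e^{-Cp}$ can be added without changing the distribution of the responses.

The closest quantitative precedents are in panel data. Chernozhukov et al. [2013] obtained exponentially shrinking bounds on average effects in logit models. Dhaene and Weidner [2023] and Bonhomme et al. [2024] remove incidental-parameter bias to high order. Our scores follow the same idea as the latter works, and the estimation of polynomial approximations without bias goes back at least to Lepski et al. [1999]. Here the order of the correction grows linearly with $p$ while the variance stays bounded. The items also differ from each other and must all be calibrated from the same responses.

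## 2 Problem Formalization

Let $\boldsymbol f\in\mathbb R^q$ collect the latent factors and $\boldsymbol x\in\{0,1\}^{pq}$ the responses of one person. We consider

$$
\boldsymbol f=\boldsymbol B\boldsymbol f+\boldsymbol\varepsilon,\qquad
x_j=\mathbf 1\{g_jf_i+d_j+e_j>0\}\quad(j\in J_i). \tag{1}
$$

The errors $e_j$ have a known distribution function $\Psi$, either standard normal or logistic. In the normal case, Eq. (1) is a LiNA model whose measurements have been dichotomized. The response curve of item $j$ is $R_j(t)=\Psi(g_jt+d_j)$. Fix $K\ge2$.

**Definition 1 (LiNA with binary items, B-LiNA).** A B-LiNA model is a model of the form (1) in which:

- **A1.** $\boldsymbol B$ is supported on a directed acyclic graph, $|b_{il}|\le K$, and the external influences $\varepsilon_i$ are independent.
- **A2.** The errors $e_j$ are independent of each other and of $\boldsymbol\varepsilon$.
- **A3.** The sets $J_1,\dots,J_q$ partition the items and have $p$ elements each.
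- **A4.** $1/K\le g_j\le K$ and $|d_j|\le K$. Within each $J_i$, the $g_j$ average to $1$ and the $d_j$ average to $0$.

The averages in A4 fix the unit and origin of each factor. The **measurement model** consists of the partition and the item parameters. The **structure model** consists of $\boldsymbol B$ and the laws of the $\varepsilon_i$. Both are unknown. We call a structure model **non-Gaussian** if no $\varepsilon_i$ is constant and at most one is Gaussian.

Write $P$ for the law of $\boldsymbol x$. A tilde marks a competing B-LiNA model with the same $\Psi,K,p,q$. Its external influences may have any laws. We use the maximum-entry norm $\|\cdot\|$ and put

$$
d_H^2=\sum_{\boldsymbol x}\Big(\sqrt{P(\boldsymbol x)}-\sqrt{\tilde P(\boldsymbol x)}\Big)^2,\qquad
\Delta=\max_j\big(|\tilde g_j-g_j|+|\tilde d_j-d_j|\big).
$$

In Sections 3 and 4, the positive constants $c,C$ depend on $\Psi,K,q$ and the true structure model. They do not depend on $p$, the measurement model or the competitor. They are also **locally uniform**: the same constants work when the true $\boldsymbol B$ is perturbed slightly and the laws of the $\varepsilon_i$ are perturbed slightly in the weak topology. The assumptions are discussed in Supplementary Materials A (SM A).

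## 3 Model Identification

We first identify the measurement model. This step does not use non-Gaussianity.

**Lemma 1.** *Assume that the data follow a B-LiNA model in which no $\varepsilon_i$ is constant. If $p\ge C$, every competitor with $d_H\le c$ has the same partition of the items and satisfies*

$$
\Delta\le C\,(d_H+e^{-cp}).
$$

For $q=1$, the lemma identifies the parameters of a two-parameter probit or logistic test to exponential accuracy, for any unknown non-degenerate trait distribution. Our main result adds the causal effects.

**Theorem 1.** *Assume that the data follow a B-LiNA model with a non-Gaussian structure model. If $p\ge C$, every competitor with $d_H\le c$ has the same partition of the items. After numbering its factors accordingly,*

$$
\Delta+\|\tilde{\boldsymbol B}-\boldsymbol B\|\le C\,(d_H+e^{-cp}).
$$

Taking $d_H=0$ gives the test length for the graph.

**Corollary 1.** *In Theorem 1, suppose that all nonzero effects have magnitude at least $\beta$ and that $p>\max\{C,\ c^{-1}\log(C/\beta)\}$. Every competitor with $\tilde P=P$ then contains each true edge in its true direction, and any further edge has magnitude below $\beta$. In particular, the graph is identifiable among models whose nonzero effects have magnitude at least $\beta$.*

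*Proof sketch of Theorem 1.* Half of the items give a pilot estimate of the factors. Around it, we expand an analytic function $V(\boldsymbol f)$ in elementary symmetric polynomials of the remaining response curves. Each term has an unbiased estimate. The Grace–Walsh–Szegő theorem controls the expansion up to an order proportional to $p$, even though the curves differ. This gives a score with exponentially small bias and bounded variance.

Next we compare an item with the score for its own curve, among respondents whose pilots lie near a given point. Using two such points yields $\Delta\le\Delta/2+C(d_H+e^{-cp})$.

Finally, independence of the external influences is expressed through finitely many compactly supported test functions. Gaussian smoothing makes them analytic and leaves the independence identities exact. It also keeps them exponentially small outside a fixed window, so the tails of the factors play no role. Complete proofs are in SM B and C. ∎

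The results apply to each domain of a multi-domain study, with its own questionnaire, effects and distributions. A graph shared by the domains is then recovered in each of them, and it matches their factors up to its automorphisms.

## 4 Model Estimation

### 4.1 B-LiNA Algorithm

The scores above are needed only in the proofs. For estimation it is enough to integrate the factors out, as in marginal maximum likelihood [Bock and Aitkin, 1981]. For independent respondents $\boldsymbol x(1),\dots,\boldsymbol x(n)$, let

$$
\mathcal L=\sum_{t=1}^n\log\int\prod_{i=1}^q\prod_{j\in J_i}R_j(f_i)^{x_j(t)}\big(1-R_j(f_i)\big)^{1-x_j(t)}\,d\nu(\boldsymbol f),
$$

where $\nu$ is the law of $(\boldsymbol I-\boldsymbol B)^{-1}\boldsymbol\varepsilon$.

**Algorithm 1.** *Input:* the responses, $\Psi,K,q$, and a threshold $\omega$.

1. Find a B-LiNA model whose $\mathcal L$ is within $1$ of the supremum over all B-LiNA models.
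2. Return its measurement model, its matrix $\hat{\boldsymbol B}$, and the graph of entries with $|\hat b_{il}|>\omega$.

Step 1 is a nonconvex problem, and we make no claim about its computational cost.

### 4.2 Consistency

**Theorem 2.** *Assume that the data follow a B-LiNA model with a non-Gaussian structure model. Put $\xi_n=(p+\log n)^{q+1/2}/\sqrt n$, and suppose that $p\ge C$ and $\xi_n\le c$. With probability at least $1-1/n$, Algorithm 1 finds the true partition, and its item parameters and $\hat{\boldsymbol B}$ have error at most*

$$
C\,(\xi_n+e^{-cp}).
$$

Two choices of $p$ are of interest.

- With $p=\lceil(\log n)/(2c)\rceil$, the error is $O((\log n)^{q+1/2}/\sqrt n)$. The threshold $\omega=n^{-1/4}$ recovers the graph with probability tending to one.
- If the nonzero effects have magnitude at least $\beta$, any fixed $p\ge C$ with $Ce^{-cp}<\beta/2$ recovers the graph consistently, using $\omega=\beta/2$.

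## 5 Lower Bounds

We give two constructions. The first shows that the required test length must depend on the structure model.

**Proposition 1.** *For every measurement model with $q=2$, of any finite length, there are structure models $f_1\to f_2$ and $f_2\to f_1$ with the same response law. Both have effect $1/2$, and all external influences have smooth, positive, non-Gaussian densities.*

The second shows that the exponential term in Theorem 1 cannot be improved in general. Consider the chain

$$
f_1=\varepsilon_1,\qquad f_2=2f_1+\varepsilon_2,\qquad f_3=f_2+\varepsilon_3. \tag{2}
$$

Here $\varepsilon_1,\varepsilon_2$ are uniform on $\{-\lambda,\lambda\}$, $\varepsilon_3$ is uniform on $[-1,1]$, and every item has $g_j=1$ and $d_j=0$.

**Theorem 3.** *For either link there are constants $\lambda,C_*$ with the following property. For every $p$ and every $|\beta|\le\frac14e^{-C_*p}$, model (2) has exactly the same response law as a model with*

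$$
f_3=f_2+\beta f_1+\tilde\varepsilon_3 .
$$

*The density of $\tilde\varepsilon_3$ on $[-1,1]$ is uniformly within $|\beta|e^{C_*p}$ of $1/2$. Everything else is unchanged.*

Thus order $\log(1/\beta)$ items are needed to decide whether this edge is present, even with known item parameters and unlimited respondents.

For estimation, fix $a>0$ and take $\beta=3n^{-a}$ and $p\le a(\log n)/(2C_*)$. The alternative then converges to (2) and generates the same data. No estimator is within $n^{-a}$ of both effect matrices with probability above $1/2$. So order $\log n$ items are necessary for any polynomial rate that is locally uniform at (2).

## 6 Conclusions

For pure probit or logistic items with bounded parameters, the ambiguity that dichotomization leaves in a latent LiNGAM decays exponentially with the test length. Logarithmically many items therefore suffice for the graph and for nearly root-$n$ estimation of the effects, and this order is necessary in the worst case. Our constants come from compactness and are not numerical recommendations. Efficient computation, unknown links and impure items remain open.

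---

## Supplementary Materials

- A: Discussion of Assumptions
- B: Scores with Exponentially Small Bias
- C: Proofs

### A: Discussion of Assumptions

The known link plays the role of linear measurement in LiNA: it defines the scale on which the structure model is linear. Positive loadings mean that reverse-keyed items have been recoded. An ordinal item obtained by thresholding $g_jf_i+e_j$ at several points is covered by keeping one of its thresholds.

Theorem 3 is a worst-case statement. It uses identical items and two discrete external influences. We do not claim that every model and every questionnaire needs logarithmic length.

### B: Scores with Exponentially Small Bias

Constants may change from line to line. By Cauchy–Schwarz, every statistic $S$ satisfies

$$
|\mathbb ES-\tilde{\mathbb E}S|\le d_H\,\big(2\mathbb ES^2+2\tilde{\mathbb E}S^2\big)^{1/2}. \tag{3}
$$

Fix $L\ge1$ and take $m$ items for each factor. The averages in A4 are not used in this section. All statistics are built from the parameters $(g_j,d_j)$. The responses may be generated by these parameters, or by parameters at distance at most $\Delta$ with the same partition. Conditional expectations given the factor value $\boldsymbol f$ are written $\mathbb E_f$ and $\tilde{\mathbb E}_f$, respectively. Bounds for $\tilde{\mathbb E}_f$ include $\mathbb E_f$ as the case $\Delta=0$. Constants depend on $\Psi,K,q,L$.

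#### B.1 The pilot

Split each factor's items into a pilot half and a scoring half. For a set $I$ of items, let $\bar x_I$ and $R_I$ be the averages of the responses and of the curves. If $I$ is the pilot half of factor $i$, set $z_i=R_I^{-1}(\bar x_I)\in[-\infty,\infty]$.

There is $C_0\ge1$ such that, for $C_0\Delta\le v\le1$,

$$
\tilde P_f\big(|z_i-f_i|\ge v,\ \min(|z_i|,|f_i|)\le L\big)\le2e^{-cmv^2}. \tag{4}
$$

Indeed, suppose that $z_i\ge f_i+v$ on this event. Then $[f_i,z_i]$ contains an interval $[a,a+v]\subset[-L-1,L+1]$. Monotonicity gives

$$
\bar x_I-\tilde R_I(f_i)\ge R_I(a+v)-\tilde R_I(a)\ge cv-C\Delta .
$$

Hoeffding's inequality applies. The other sign is symmetric.

#### B.2 The expansion

Suppose $\|\boldsymbol z\|\le L$. For an item $j$ in the scoring half of factor $i$, put

$$
y_j=\frac{x_j-R_j(z_i)}{R_j'(z_i)},\qquad h_j(w)=\frac{R_j(z_i+w)-R_j(z_i)}{R_j'(z_i)}.
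$$

Fix $r_0\le q^{-1/2}$ so small that every possible $h_j$ is holomorphic on $|w|\le 2r_0$, and $h_j(w)/w$ lies there in the disc $\mathbb D=\{u:|u-1|\le1/2\}$.

Let $U_n$ be the average of all products of $n$ distinct arguments, with $U_0=1$. Apply it to the scoring half of one factor and set $Q_n(w)=U_n(\boldsymbol h(w))$. Conditional independence gives

$$
\mathbb E_f[U_n(\boldsymbol y)\mid\boldsymbol z]=Q_n(f_i-z_i).
$$

We use the Grace–Walsh–Szegő theorem [Rahman and Schmeisser, 2002, Section 3.4]: *if $F$ is a symmetric polynomial that is affine in each variable, and $u_1,\dots,u_l$ lie in a closed disc, then $F(u_1,\dots,u_l)=F(u,\dots,u)$ for some $u$ in that disc.*

Take $u_j=h_j(w)/w$. The theorem gives $U_n(\boldsymbol u)=u^n\ne0$, so $\gamma_n(w)=U_n(\boldsymbol u)/U_{n-1}(\boldsymbol u)$ is holomorphic. For fixed $w$, apply it again to $U_n-\gamma_n(w)U_{n-1}$, which vanishes at $\boldsymbol u$. This gives $\gamma_n(w)\in\mathbb D$. Therefore

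$$
Q_n(w)=w\,\gamma_n(w)\,Q_{n-1}(w),\qquad \tfrac12\le|\gamma_n|\le\tfrac32,\qquad\gamma_n(0)=1 .
$$

For a holomorphic function $V$ of one variable, define

$$
V_0(w)=V(z+w),\qquad a_n=V_n(0),\qquad V_{n+1}(w)=\frac{V_n(w)-a_n}{w\,\gamma_{n+1}(w)}.
$$

Then $V_0=\sum_{n<k}a_nQ_n+V_kQ_k$, with $a_0=V(z)$ and $a_1=V'(z)$. Write $\|\cdot\|_r$ for the supremum over $|w|\le r$. The maximum principle gives $\|V_{n+1}\|_r\le(4/r)\|V_n\|_r$ for every $r\le r_0$.

For a function of $q$ variables, apply this linear construction in each coordinate, and let $\|\cdot\|_r$ refer to the polydisc around $\boldsymbol z$. Define the **score**

$$
T[V]=\sum_{\boldsymbol n\in\{0,\dots,k-1\}^q}a_{\boldsymbol n}\prod_{i=1}^qU_{n_i}(\boldsymbol y^{(i)}),
$$

where $\boldsymbol y^{(i)}$ belongs to factor $i$. With $N=\sum_in_i\ge1$, we have

$$
|a_{\boldsymbol n}|\le(4/r)^N\,\|V-V(\boldsymbol z)\|_r\qquad(r\le r_0). \tag{5}
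$$

If $\|\boldsymbol f-\boldsymbol z\|\le\eta\le r_0/12$, each one-variable partial sum is at most $2\|V\|_{r_0}$, and each remainder is at most $(6\eta/r_0)^k\|V\|_{r_0}$. Telescoping over the coordinates gives

$$
\big|\mathbb E_f[T\mid\boldsymbol z]-V(\boldsymbol f)\big|\le2^q(6\eta/r_0)^k\|V\|_{r_0}. \tag{6}
$$

For second moments, consider $l$ independent variables with means bounded by $\mu$ in magnitude and variances at most $\sigma^2$. Expanding $U_n$ in orthogonal products of centered variables gives

$$
\mathbb EU_n^2\le\sum_{s=0}^n\binom ns^2\binom ls^{-1}\sigma^{2s}\mu^{2(n-s)}\le\Big(\mu^2+\frac{n\sigma^2}{l}\Big)^n,
$$

because $\binom ns/\binom ls\le(n/l)^s$. Hence, if $\|\boldsymbol f-\boldsymbol z\|\le1$ and $u=\|\boldsymbol f-\boldsymbol z\|+\Delta$,

$$
\tilde{\mathbb E}_f\Big[\prod_iU_{n_i}^2\,\Big|\,\boldsymbol z\Big]\le\big(C(u^2+N/m)\big)^N. \tag{7}
$$

#### B.3 Bias and variance

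**Lemma 2.** *Let $0<\eta\le r_0/40$, let $\kappa>0$ be sufficiently small given $\eta$, and put $k=\lfloor\kappa m\rfloor\ge1$. Let $V:\mathbb R^q\to[-1,1]$ extend holomorphically to the polydiscs of radius $r_0$ centered in $[-L,L]^q$. Assume that, in Euclidean norms,*

$$
|\nabla V(\boldsymbol\zeta)|\le\exp\big(k\,|\mathrm{Im}\,\boldsymbol\zeta|^2\big)
$$

*there. Let $\mathcal E\subset\{\|\boldsymbol z\|\le L\}$ be an event determined by $\boldsymbol z$, and let $C_0\Delta\le\eta$. Then, uniformly in $\boldsymbol f\in\mathbb R^q$ and with constants also depending on $\eta,\kappa$:*

*(a) $\tilde{\mathbb E}_f\big[(1+T^2)\,\mathbf 1\{\mathcal E,\ \|\boldsymbol z-\boldsymbol f\|>\eta\}\big]\le Ce^{-cm}$;*

*(b) $\big|\mathbb E_f[(T-V(\boldsymbol f))\mathbf 1_{\mathcal E}]\big|\le Ce^{-cm}$;*

*(c) if $\Delta\le m^{-1/2}$, then $\tilde{\mathbb E}_f[(T-V(\boldsymbol f))^2\mathbf 1_{\mathcal E}]\le C/m$.*

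*Proof.* (a) We have $\|V\|_{r_0}\le2e^k$ and $|y_j|\le C$. Thus $|T|\le C^k$, with $C$ independent of $\eta$ and $\kappa$. By (4), the event has probability at most $2qe^{-cm\eta^2}$. Choose $\kappa$ small.

(b) Where $\|\boldsymbol z-\boldsymbol f\|\le\eta$, Eq. (6) bounds the bias by $2^{q+1}(6e/40)^k\le2^{q+1-k}$. Part (a) handles the rest.

(c) By (a), we may again restrict to $\|\boldsymbol z-\boldsymbol f\|\le\eta$. For a term of total degree $N\ge1$, use the radius $r=r_0\sqrt{N/(qk)}$ in (5). At this radius, $\|V-V(\boldsymbol z)\|_r\le\sqrt q\,r\,e^N$. By (7), the conditional $L^2$ norm of the term is at most

$$
C\sqrt{N/k}\,\big(C_1(ku^2/N+\kappa)\big)^{N/2}\le C\sqrt{N/k}\;2^{-N}e^{2C_1ku^2},
$$

provided $C_1\kappa\le1/4$. Here $C_1$ does not depend on $\kappa$. Summing over $\boldsymbol n$ and using $|V(\boldsymbol z)-V(\boldsymbol f)|\le Cu$, we obtain

$$
\tilde{\mathbb E}_f[(T-V(\boldsymbol f))^2\mid\boldsymbol z]\le C\big(k^{-1}e^{4C_1ku^2}+u^2\big).
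$$

By (4) and $\Delta\le m^{-1/2}$, the variable $\sqrt m\,u$ has a uniformly sub-Gaussian tail on the event considered. For small $\kappa$, integration gives (c). ∎

Since $T$ is linear in $V$, the lemma also applies when its bounds on $V$ hold up to a constant factor.

### C: Proofs

#### C.1 Proof of Lemma 1

Choose two support points for each $\varepsilon_i$. Their combinations give a set $Z$ of $2^q$ support points of $\boldsymbol f$. Each coordinate takes at least two values on $Z$. For $i\ne i'$, some two points of $Z$ differ in exactly one of the coordinates $i,i'$: change only the external influence of whichever factor comes later in a causal order. Take $L$ with $Z\subset[-L+1,L-1]^q$.

**Step 1: the partition and a first bound.** We show that, for every small $\eta>0$, the partitions agree and $\Delta=O(\eta)$ once $p$ is large and $d_H$ is small. Constants in $O(\cdot)$ do not depend on $\eta$.

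Call $I=J_i\cap\tilde J_l$ *large* if $|I|\ge p/q$. Every true factor and every competing factor occurs in a large intersection. For such an $I$, let $\phi_I=\tilde R_I^{-1}\circ R_I$. On $[-L,L]$, these maps are uniformly bounded, and their derivatives are bounded above and away from zero.

Fix $\boldsymbol t\in Z$ and an item $j$. Let $\mathcal E$ be the event that

$$
|\bar x_{I\setminus\{j\}}-R_I(t_i)|\le\eta\quad\text{for every large }I=J_i\cap\tilde J_l .
$$

Since $\boldsymbol t$ is a support point, $P(\mathcal E)\ge c_\eta>0$ for large $p$. If $d_H$ is small, then also $\tilde P(\mathcal E)\ge c_\eta/2$.

Apply Hoeffding's inequality under each model. Outside an event of exponentially small probability, $\mathcal E$ forces $\boldsymbol f=\boldsymbol t+O(\eta)$ under the true model. Under the competitor, it forces $\tilde f_l=\phi_I(t_i)+O(\eta)$ for every large $I=J_i\cap\tilde J_l$.

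Given the factors, $x_j$ is independent of $\mathcal E$. Compare the probability of $x_j=1$ given $\mathcal E$ in the two models. For $j\in J_{i'}\cap\tilde J_l$ and large $I=J_i\cap\tilde J_l$, this yields

$$
R_j(t_{i'})=\tilde R_j(\phi_I(t_i))+O(\eta)\qquad(\boldsymbol t\in Z). \tag{8}
$$

If $i'\ne i$, take two points of $Z$ that differ in exactly one of these coordinates. One of the two main terms in (8) stays fixed, while the other changes by at least a positive constant. This is impossible for small $\eta$. Hence $\tilde J_l\subset J_i$, and the partitions coincide by A3.

Now $I=J_i$, and inverting $\Psi$ in (8) gives

$$
g_jt_i+d_j=\tilde g_j\,\phi_I(t_i)+\tilde d_j+O(\eta)\qquad(j\in J_i).
$$

Averaging over $j$ and using A4 shows that $\phi_I(t_i)=t_i+O(\eta)$. Thus the affine function

$$
\delta_j(t)=(\tilde g_j-g_j)t+\tilde d_j-d_j
$$

is $O(\eta)$ at two fixed distinct points. It follows that $\Delta=O(\eta)$.

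**Step 2: contraction.** Fix a new small $\eta$. By Step 1 we may assume $C_0\Delta\le\eta$. Fix a factor $i$, a value $t$ of the $i$th coordinate on $Z$, and two items $j,j'\in J_i$. Build the one-factor pilot $z$ and scores from the other $p-2$ items of $J_i$. Put

$$
\mathcal E=\{|z-t|\le\eta\},\qquad S_j=(x_j-T[R_j])\,\mathbf 1_{\mathcal E}.
$$

Lemma 2(b) gives $|\mathbb ES_j|\le C_\eta e^{-cp}$. In this step, the rates $c$ may depend on $\eta$.

For $V=R_j$, Eq. (5) gives $|a_n|\le C(4/r_0)^n$. Where $|f-z|\le\eta$, Eq. (7) therefore bounds the $L^2$ norm of $T$ by a convergent geometric series, if $\eta$ and $\kappa$ are small. Together with Lemma 2(a), this bounds the second moment of $S_j$ under both models. By (3),

$$
|\tilde{\mathbb E}S_j|\le C_\eta(d_H+e^{-cp}). \tag{9}
$$

We now evaluate this expectation. Condition on $f,z$ with $|z-t|\le\eta$ and $|f-z|\le\eta$. Passing from the true item parameters to the competing ones changes the mean of each $y_l$ by

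$$
\frac{\tilde R_l(f)-R_l(f)}{R_l'(z)}=\frac{\tilde R_l(t)-R_l(t)}{R_l'(t)}+O(\eta\Delta).
$$

Let $\tau=O(\Delta)$ be the average of the last fraction over the scoring half. The mean of $U_1$ changes by $\tau+O(\eta\Delta)$. The means of the $y_l$ are $O(\eta)$ under both parameter sets, so the mean of $U_n$ changes by at most $Cn\Delta(C\eta)^{n-1}$. All terms with $n\ge2$ together change the mean of $T$ by $O(\eta\Delta)$.

We also have $a_1=R_j'(z)=g_j\Psi'(g_jt+d_j)+O(\eta)$, and

$$
\tilde R_j(f)-R_j(f)=\Psi'(g_jt+d_j)\,\delta_j(t)+O(\eta\Delta).
$$

Combining these facts with (6) gives

$$
\tilde{\mathbb E}_f\big[x_j-T[R_j]\,\big|\,z\big]=\Psi'(g_jt+d_j)\big(\delta_j(t)-g_j\tau\big)+O(\eta\Delta+2^{-k}).
$$

The leading term does not depend on $f$ or $z$. The part of $\mathcal E$ where $|f-z|>\eta$ contributes at most $C_\eta e^{-cp}$, by Lemma 2(a). Since $t$ is a support point of the true factor and $d_H$ is small, the remaining part has probability at least $c_\eta$ under the competitor. Dividing (9) by that probability gives

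$$
|\delta_j(t)/g_j-\tau|\le C_2\eta\Delta+C_\eta(d_H+e^{-cp})=:\chi,
$$

with $C_2$ independent of $\eta$.

The same bound holds for $j'$ with the same $\tau$. As the pair was arbitrary, the numbers $\delta_j(t)/g_j$, $j\in J_i$, differ by at most $2\chi$. Their sum with the positive weights $g_j$ is zero by A4. Hence $|\delta_j(t)|\le2K\chi$. Using two values of $t$, we obtain

$$
\Delta\le C_3\eta\Delta+C_\eta(d_H+e^{-cp}),
$$

with $C_3$ independent of $\eta$. Choosing $\eta\le1/(2C_3)$ proves the lemma.

The true latent law entered only through lower bounds on the masses of finitely many open balls around $Z$. These bounds persist under weak perturbations, which gives local uniformity. ∎

#### C.2 Independence contrasts

Let $\mathcal W$ be the compact set of matrices $\boldsymbol I-\boldsymbol B$ allowed by A1. They all have determinant one. For a law $\nu$, a matrix $\boldsymbol W$ with rows $\boldsymbol w_i^T$, and test functions $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_q)$, put

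$$
M_\nu(\boldsymbol W;\boldsymbol\varphi)=\int\prod_i\varphi_i(\boldsymbol w_i^T\boldsymbol f)\,d\nu(\boldsymbol f).
$$

A **contrast** is a function of $\boldsymbol W$ of the form

$$
M(\boldsymbol\varphi)M(\boldsymbol\psi)-M(\boldsymbol\varphi^*)M(\boldsymbol\psi^*),
$$

where the stars indicate that the $i$th entries of the two tuples have been exchanged, for some $i$. All contrasts vanish when $\boldsymbol W\boldsymbol f$ has independent coordinates. They are localized versions of the estimating functions of independent component analysis [Amari and Cardoso, 1997].

**Lemma 3.** *Let $\nu$ be the law of $\boldsymbol f$ in a non-Gaussian structure model, and let $\boldsymbol W=\boldsymbol I-\boldsymbol B$. There are finitely many contrasts with test functions in $C_c^\infty(\mathbb R)$ that have the following property. Let $F_{\nu,s}$ be their vector after each test function is convolved with $N(0,s^2)$. For all sufficiently small $s$,*

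$$
\|F_{\nu,s}(\tilde{\boldsymbol W})\|\ge c\,\|\tilde{\boldsymbol W}-\boldsymbol W\|\qquad(\tilde{\boldsymbol W}\in\mathcal W).
$$

*The bound is locally uniform in the structure model.*

*Proof.* **Global uniqueness.** Suppose that all contrasts vanish at $\tilde{\boldsymbol W}\in\mathcal W$. Letting the entries of $\boldsymbol\psi$ increase to $1$ shows that $\tilde{\boldsymbol W}\boldsymbol W^{-1}\boldsymbol\varepsilon$ has independent coordinates.

By the Darmois–Skitovich theorem, an independent summand that enters two independent linear forms is Gaussian [Kagan et al., 1973]. So each column of the invertible matrix $\tilde{\boldsymbol W}\boldsymbol W^{-1}$ that belongs to a non-Gaussian influence has one nonzero entry, and these entries lie in distinct rows. If there is a Gaussian influence, the remaining row contains it alone, and independence excludes it from the other rows. Thus $\tilde{\boldsymbol W}$ arises from $\boldsymbol W$ by scaling and permuting rows. Acyclicity and the unit diagonals force $\tilde{\boldsymbol W}=\boldsymbol W$ [Shimizu et al., 2006].

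**The derivative.** Suppose that all contrasts have zero derivative at $\boldsymbol W$ in a direction $\boldsymbol D$ with zero diagonal. Put $\boldsymbol A=\boldsymbol D\boldsymbol W^{-1}$ and fix $i\ne j$. Choose $\boldsymbol\psi$ with $\mathbb E\psi_l(\varepsilon_l)\ne0$ for all $l$. Let $\varphi_l=\psi_l$ for $l\ne i,j$, and let $\varphi_i(\varepsilon_i)$ and $\varphi_j(\varepsilon_j)$ have mean zero. Differentiating the contrast that exchanges entry $i$ gives

$$
A_{ij}\,\mathbb E\varphi_i'(\varepsilon_i)\,\mathbb E[\varepsilon_j\varphi_j(\varepsilon_j)]+A_{ji}\,\mathbb E[\varepsilon_i\varphi_i(\varepsilon_i)]\,\mathbb E\varphi_j'(\varepsilon_j)=0. \tag{10}
$$

Let $\mu_i$ be the law of $\varepsilon_i$. On mean-zero test functions, the functional $\varphi\mapsto\mathbb E[\varepsilon_i\varphi(\varepsilon_i)]$ is nonzero, since otherwise $\mu_i$ would be a point mass. The functional $\varphi\mapsto\mathbb E\varphi'(\varepsilon_i)$ is also nonzero, since no probability law solves $\mu_i'=a\mu_i$ in the sense of distributions.

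If $(A_{ij},A_{ji})\ne(0,0)$, Eq. (10) makes these two functionals proportional, both for $i$ and for $j$. Each of the two laws then solves an equation $\mu'=(a+bx)\mu$ and is Gaussian. This is excluded, so $\boldsymbol A$ is diagonal. Since $\boldsymbol D=\boldsymbol A\boldsymbol W$ has zero diagonal, $\boldsymbol D=0$.

**A finite family.** Finitely many contrasts therefore have an injective derivative at $\boldsymbol W$ on zero-diagonal directions. Take a small ball around $\boldsymbol W$, among matrices with unit diagonal, on which their derivative stays close to its value at $\boldsymbol W$. By compactness, finitely many further contrasts have no common zero on the part of $\mathcal W$ outside this ball.

Any map that is sufficiently $C^1$-close to the resulting vector is bounded away from zero outside the ball, and satisfies a uniform lower Lipschitz bound inside it. As $s\to0$, the smoothed test functions converge in the Schwartz topology. Hence $F_{\nu,s}\to F_{\nu,0}$ in $C^1$ on compact sets of invertible matrices. The same convergence holds under weak perturbations of $\nu$, because the integrands and their first two matrix derivatives are bounded and continuous. Finally, $F_{\nu,s}$ vanishes exactly at the true matrix for every $s$. This proves both assertions. ∎

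#### C.3 Proof of Theorem 1

Lemma 1 gives the partition and the bound on $\Delta$. Keep

$$
m=\min\{p,\lfloor\Delta^{-2}\rfloor\}
$$

items per factor, with $m=p$ if $\Delta=0$. By the choice of the constants in the theorem, we may assume that $m$ is as large as needed.

Take the test functions of Lemma 3, and let $[-a,a]$ contain their supports. Choose $L$ so that $\|\boldsymbol f\|>L-1$ implies $\|\tilde{\boldsymbol W}\boldsymbol f\|>a+1$ for all $\tilde{\boldsymbol W}\in\mathcal W$. Choose $\eta,\kappa,k$ as in Lemma 2. Put $s^2=D/k$, where $D$ bounds the squared operator norms on $\mathcal W$.

Let $\tilde{\boldsymbol W}=\boldsymbol I-\tilde{\boldsymbol B}$, and consider any of the finitely many integrands

$$
V(\boldsymbol f)=\prod_i\big(\varphi_i*N(0,s^2)\big)(\tilde{\boldsymbol w}_i^T\boldsymbol f).
$$

A smoothed test function is entire. It and its derivative are bounded by $Ce^{y^2/(2s^2)}$ at $x+\mathrm iy$. Thus $V$ satisfies the hypotheses of Lemma 2 up to a constant factor.

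Set $S=T[V]\,\mathbf 1\{\|\boldsymbol z\|\le L\}$. If $\|\boldsymbol f\|>L-1$, then $|V(\boldsymbol f)|\le Ce^{-1/(2s^2)}\le Ce^{-cm}$. Otherwise the event $\|\boldsymbol z\|>L$ has exponentially small probability, by (4). Lemma 2 therefore gives, for all $\boldsymbol f\in\mathbb R^q$,

$$
|\mathbb E_fS-V(\boldsymbol f)|\le Ce^{-cm},\qquad
\mathbb E_f(S-V(\boldsymbol f))^2+\tilde{\mathbb E}_f(S-V(\boldsymbol f))^2\le C/m. \tag{11}
$$

For both links, $(1+t^2)\Psi'(t)^2/\{\Psi(t)(1-\Psi(t))\}$ is bounded. Also $|f_i|\le K(|g_jf_i+d_j|+K)$ throughout the parameter range. The Fisher information of one item for $(g_j,d_j)$ is therefore bounded uniformly in $f_i$. Consequently, given $\boldsymbol f$, the Hellinger distance between the two laws of the retained responses is at most $C\sqrt m\,\Delta$. Applying (3) conditionally to $S-V(\boldsymbol f)$ and using (11) gives

$$
|\tilde{\mathbb E}_fS-\mathbb E_fS|\le C\Delta .
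$$

Now apply (3) unconditionally to $S$, whose second moments are bounded by (11). With $\nu,\tilde\nu$ the two latent laws,

$$
\Big|\int V\,d\nu-\int V\,d\tilde\nu\Big|\le C(d_H+\Delta+e^{-cm})\le C(d_H+e^{-cp}).
$$

The last step uses $e^{-cm}\le e^{-cp}+C\Delta$ and Lemma 1.

The competitor's external influences are independent, so $F_{\tilde\nu,s}(\tilde{\boldsymbol W})=0$. The contrasts are quadratic in these bounded integrals. Hence $\|F_{\nu,s}(\tilde{\boldsymbol W})\|\le C(d_H+e^{-cp})$, and Lemma 3 completes the proof. Local uniformity is inherited from Lemmas 1 and 3. ∎

#### C.4 Proof of Theorem 2

We bound the Hellinger bracketing number $N(u)$ of the class of response laws by moment matching, as in Ghosal and van der Vaart [2001]. For $0<u<1$, put $\ell=p+\log(1/u)$ and $\alpha=u^22^{-pq-1}$. A net of radius $\alpha$ in the supremum norm gives brackets of Hellinger size at most $u$, since there are $2^{pq}$ response patterns.

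Clipping every factor to $[-C\ell,C\ell]$ changes each pattern probability by at most $\alpha/4$. As a function of $\boldsymbol f$, a conditional pattern probability is holomorphic and bounded by $C^{pq}$ on $\|\mathrm{Im}\,\boldsymbol f\|\le1/K$.

Divide the clipped range into $O(\ell^q)$ cubes of side $1/(2K)$. On each cube, this function is within $\alpha/4$ of a polynomial of degree $O(\ell)$. By Carathéodory's theorem, a law with $O(\ell^{2q})$ atoms matches all these polynomial moments on all cubes. Substituting it changes each pattern probability by at most $\alpha/2$.

Rounding the atoms, weights and item parameters to precision $e^{-C\ell}$ costs at most another $\alpha/4$. There are at most $q^{pq}$ partitions. Therefore

$$
\log N(u)\le C\,\big(p+\log(1/u)\big)^{2q+1}.
$$

Theorem 1 of Wong and Shen [1995] provides universal constants $c_1,\dots,c_4$ with the following property. If

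$$
\int_{\xi^2/2^8}^{\sqrt2\,\xi}\sqrt{\log N(u/c_3)}\,du\le c_4\sqrt n\,\xi^2,
$$

then, with probability at least $1-4e^{-c_2n\xi^2}$, every law in the class at Hellinger distance at least $\xi$ from the truth has likelihood ratio at most $e^{-c_1n\xi^2}$.

The condition holds for $\xi=C\xi_n$ with $C$ large. The output of Algorithm 1 has likelihood ratio at least $e^{-1}$. It thus satisfies $d_H\le C\xi_n$ with probability at least $1-1/n$. Apply Theorem 1. ∎

#### C.5 Proof of Proposition 1

A standard bivariate normal law with correlation $1/2$ has a linear acyclic representation in each direction, with effect $1/2$. Start from either one.

The pattern probabilities are finitely many linear functionals of the density of $\varepsilon_1$. Some nonzero function in $C_c^\infty(\mathbb R)$ has integral zero and is annihilated by all of them. Adding a small multiple of it keeps the density positive and leaves the response law unchanged. The new density is not Gaussian, because it agrees with a Gaussian density on a half-line but not everywhere.

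Keeping this density fixed, do the same for $\varepsilon_2$. Carrying out both steps in each direction gives the two models. ∎

#### C.6 Proof of Theorem 3

The four values of $(\varepsilon_1,\varepsilon_2)$ correspond to the values $t\in\mathcal T=\{\pm\lambda,\pm3\lambda\}$ of $f_2$. Adding the edge replaces the shift $t$ in $f_3$ by $t_\beta=t+\beta\lambda\,\mathrm{sign}(t)$. Define

$$
\boldsymbol v_\beta(x)=\Big(1,\ \big(\Psi(x+t_\beta)^l\big)_{t\in\mathcal T,\ 1\le l\le p}\Big).
$$

The law of $p$ identical items depends only on the first $p$ moments of their success probability. It therefore suffices to find a density $\rho$ on $[-1,1]$ with $\int\boldsymbol v_\beta\rho=\frac12\int\boldsymbol v_0$.

**A lower bound for the Gram matrix.** We claim that, for a fixed large $\lambda$ and all sufficiently small $\beta$,

$$
\boldsymbol\Gamma_\beta:=\int_{-1}^1\boldsymbol v_\beta\boldsymbol v_\beta^T\succeq e^{-Cp}\boldsymbol I. \tag{12}
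$$

Take a coefficient vector with $\|\boldsymbol a\|=1$ and write

$$
F(x)=\boldsymbol a^T\boldsymbol v_\beta(x)=a_0+\sum_{t\in\mathcal T}P_t\big(\Psi(x+t_\beta)\big),
$$

where $P_t(0)=0$ and $\deg P_t\le p$.

Both links are meromorphic on $\mathbb C$. By Picard's theorem and the open mapping theorem, there is a compact set $Q$ that $\Psi$ maps onto a circle $|w|=r$ with $2\le r\le3$. Let $N$ be the largest oscillation of any $P_t$ on this circle. All coefficients of the $P_t$, and their values on $|w|\le r$, are at most $N$ in magnitude. Moreover $|P_t'|\le CN$ on $|w|\le3/2$, with an absolute constant.

As the real number $y$ tends to $-\infty$ or $+\infty$, $\Psi(\zeta+y)$ tends to $0$ or $1$, uniformly for $\zeta\in Q$. Choose $t$ attaining $N$. If $\lambda$ is large, the other three terms of $F$ together oscillate by at most $N/2$ on $Q-t_\beta$. So $F$ oscillates there by at least $N/2$. On the same set, $|a_0|\le|F|+4N$. Since $\|\boldsymbol a\|=1$, we conclude that

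$$
\sup_{Q-t_\beta}|F|\ge c .
$$

Fix a bounded connected open set $\Omega$ that contains $[-1,1]$ and the four sets $Q-t$, and whose closure avoids the poles of the four functions $\Psi(\cdot+t)$. For all small $\beta$, the sets $Q-t_\beta$ lie in a fixed compact subset of $\Omega$, and $|F|\le e^{Cp}$ on $\Omega$. The two-constants theorem gives a fixed $\vartheta\in(0,1)$ such that

$$
c\le\Big(\sup_{[-1,1]}|F|\Big)^{\vartheta}\,e^{Cp(1-\vartheta)}.
$$

Thus $\sup_{[-1,1]}|F|\ge e^{-Cp}$. Since $|F'|\le e^{Cp}$ on $[-1,1]$, also $\int F^2\ge e^{-Cp}$ for a larger $C$. This proves (12).

**The density.** On $[-1,1]$, set

$$
\rho(x)=\frac12+\frac12\,\boldsymbol v_\beta(x)^T\boldsymbol\Gamma_\beta^{-1}\int_{-1}^1(\boldsymbol v_0-\boldsymbol v_\beta).
$$

Then $\int\boldsymbol v_\beta\rho=\frac12\int\boldsymbol v_0$, and the first coordinate gives $\int\rho=1$. We have $\|\boldsymbol v_\beta\|\le1$ and $\|\boldsymbol v_0-\boldsymbol v_\beta\|\le Cp|\beta|$. By (12), $|\rho-\frac12|\le|\beta|e^{C_*p}$. Take $C_*$ large enough that the range of $\beta$ in the theorem also meets the smallness requirement above. Then $\rho$ is positive, which completes the proof. ∎
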